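# Logarithmic Regret Destabilizes Mean Field Bandit Games with Negative Externalities

Claude

*Autonomous unpublished manuscript*

In a mean field bandit game, a large population runs a bandit algorithm designed for stationary rewards, while the rewards depend on how many agents use each arm. Gummadi, Johari, Schmit and Yu proved that the population settles down under a contraction condition. Their simulations suggested that under *negative externalities* it settles down without that condition, and they left this question open.

We answer it in the negative for UCB, for Thompson sampling, and for every symmetric policy that has logarithmic regret and responds positively to rewards. For any such policy, nine or more arms, and every large mean lifetime $T$, we construct a game whose rewards are strictly decreasing in the load, with slope at most $\mathrm{polylog}(T)/\sqrt T$. The game has a unique steady state. Yet from generic initial conditions the population never converges, and it keeps moving a distance $1/\mathrm{polylog}(T)$ away from that state.

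Convergence can be recovered at a cost in regret. Under an explore-then-commit policy with regret $O(T^{2/3})$, every game with Lipschitz decreasing rewards converges from every initial condition.

*Key words:* Multi-armed bandits; Mean field games; Congestion; Instability

---

## 1. Introduction

Most bandit algorithms assume that each arm has a fixed reward distribution. When many users share the same channels or markets, that assumption is correct only if their aggregate behavior becomes constant. Gummadi, Johari, Schmit and Yu [14] asked when this happens. In their model agents live for $T=1/(1-\beta)$ periods on average, and rewards are $L$-Lipschitz in the load on an arm. They proved convergence to a unique *mean field steady state* (MFSS) when $\beta(1+L)<1$, that is, when $L$ is of order $1/T$.

One expects much more when rewards decrease with load, because agents then leave crowded arms. In that setting [14] proves uniqueness of the MFSS for policies with positive sensitivity to rewards, observes convergence of UCB in simulations, and poses convergence as an open problem.

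Our results are the following.

1. *Logarithmic regret rules out a general convergence theorem.* For every symmetric, positively sensitive policy with the usual finite-time logarithmic regret bound, some game with negative externalities has a unique MFSS and generically nonconvergent dynamics (Theorem 1). This covers the UCB policy of [14] and Thompson sampling, both unmodified.

2. *Very weak congestion suffices.* The rewards in that game have slope $T^{-1/2}$ up to logarithms. Below order $T^{-1/2}$, measured relative to the reward noise, every policy converges whatever the sign of the externality (Proposition 2). For standard algorithms, then, assuming negative externalities improves the worst-case threshold by at most logarithmic factors.

3. *A policy that always converges.* Explore-then-commit converges globally for all type distributions and all Lipschitz decreasing rewards, once lifetimes are long enough (Theorem 2).

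The instability comes from the regret bound itself. An agent facing a large gap must finish most of its learning while young, so a population of such agents has a short memory. An agent facing a near tie must pool a lifetime of observations, so a population of such agents has a long memory. A single policy therefore produces both fast and slow responses to congestion. The Schwarz–Pick lemma turns this difference in speed into a difference in phase. We then place the arms on a ring, with fast agents escaping congestion in one direction and slow agents in the other, and obtain a growing wave.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the policies. Section 5 states the main theorem, which Sections 6 and 7 prove. Section 8 treats explore-then-commit. Three technical proofs are in the appendix.

## 2. Related work

We use the model of [14]. Wang and Jia [20] study a variant with continuous rewards and a logit policy, and also obtain convergence from a contraction condition. Populations of learners with random lifetimes also appear in the steady-state learning literature, for example in [13]. Chen and Lu [9] prove a trade-off between regret and a different kind of instability, the variability of a single learner's pull counts.

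In congestion games with common costs, algorithms with no *adversarial* regret approach equilibrium in a time-averaged sense [8]. Multiplicative weights can be chaotic when the step size or the demand is large [10], and best-response dynamics with unequal speeds can cycle in a routing game [11]. In our result the agents share one standard algorithm, the externality tends to zero, and the unequal speeds are forced by the regret guarantee. Our rewards are player-specific, as in [14] and [18].

Building a destabilizing game from a learner's transfer function is an idea from the passivity literature [1, 17]. The games constructed there have payoff dynamics or general payoff matrices, whereas ours may use only the load on the arm being pulled. Waves on a ring are familiar from traffic models [7]. We also use the change of measure of Lai and Robbins [16], the coupling of rewards by pull number [6, 13], and a standard nonoscillation argument for delay equations [15].

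## 3. Model

**Agents and rewards.** There are $n$ arms, indexed modulo $n$. An agent has a type $\theta\in[0,1]^n$ and a state $z\in\mathbb Z_+^{2n}$, which records its wins and losses on each arm. It pulls arm $k$ with probability $\sigma(z,k)$. The pull wins with probability $Q(\theta(k),f(k))$, where the *population profile* $f$ lists the fractions of agents on the arms. The policy $\sigma$ is *symmetric* if it commutes with permutations of the arms.

**Regeneration.** In each period, with probability $1-\beta=1/T$, an agent restarts at $z=0$ with a new type drawn from $W$. Write $w_a=(1-\beta)\beta^a$.

**Mean field dynamics.** Let $p_a^z(\theta;f_0,\dots,f_{a-1})$ be the law of the arm chosen by an agent that starts at $z$ and has faced the listed profiles. If $\mu_0$ is the initial law of state and type, then

$$f_t=\beta^t\int p_t^z(\theta;f_0,\dots,f_{t-1})\,d\mu_0+\sum_{a=0}^{t-1}w_a\int p_a^0(\theta;f_{t-a},\dots,f_{t-1})\,dW. \tag{1}$$

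Mean field steady states correspond one-to-one to fixed points of

$$\Phi(f)=\sum_{a\ge0}w_a\int p^0_a(\theta;f,\dots,f)\,dW,$$

and one exists whenever $Q$ is continuous in $f$ [14, Proposition 1 and Lemma 4]. By (1), if $f_t$ converges then its limit is a fixed point of $\Phi$.

Let $\mathcal M_W$ be the set of initial laws with type marginal $W$. It is convex, and complete in total variation. Write $\bar f=(1/n,\dots,1/n)$, and let $e_k$ be the $k$th unit vector.

**A single agent.** An *environment* is a deterministic sequence $q_u\in[0,1]^n$ of win probabilities, indexed by age. Let $I_a$ be the arm pulled at age $a$, and $N_k(a)$ the number of pulls of arm $k$ before age $a$. We often use the stationary environment

$$q^\delta=(\tfrac12-\delta,\tfrac12,0,\dots,0).$$

In it, arms 1 and 2 are called *live* and the others *dead*.

**DEFINITION 1.** A symmetric policy is *efficient* if it satisfies two conditions.

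**A1** *Logarithmic regret.* There is $C_0$ such that, in every stationary environment, an arm $k$ with gap $\Delta>0$ has $\mathbb E N_k(a)\le C_0(\log a)^{C_0}/\Delta^2$ for all $a\ge2$.

**A2** *Positive sensitivity.* There is $\gamma\in(0,1)$ such that, for all large $a$, all $|\delta|\le a^{-1/3}$ and all sequences $0\le\varphi_u\le a^{-1/2}$,

$$\mathbb E^{q^\delta+\varphi e_1}N_1(a)\ \ge\ \mathbb E^{q^\delta}N_1(a)-a^{1-\gamma}.$$

Condition A2 says that slightly improving an arm does not appreciably reduce its use. It is a time-varying, approximate analogue of the sensitivity condition in [14, Appendix C], though not the same condition.

## 4. Examples

**4.1. Standard algorithms.** UCB [5] pulls each arm once, in random order. At age $t$ it then maximizes the empirical mean plus $\sqrt{c\log t/N_k(t)}$, breaking ties at random. The simulations in [14] use $c=1$. Thompson sampling [19] starts from uniform priors, draws one sample from each Beta posterior, and pulls the arm with the largest sample.

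**PROPOSITION 1.** *UCB with any $c\ge1$ and Thompson sampling are efficient.*

The proof is in Appendix A.1.

**4.2. Explore-then-commit.** For an integer $b\ge1$, define $\sigma_b$ as follows.

- If some arm has fewer than $b$ pulls, choose uniformly among the least-pulled arms.
- If all arms have exactly $b$ pulls, choose the arm $k$ that maximizes its number of wins plus $\sqrt b\,U_k$, where the $U_k$ are independent and uniform on $[0,1]$.
- Otherwise, choose uniformly among the most-pulled arms.

A new agent thus explores for $nb$ periods and then keeps one arm. In a stationary environment the expected gap of that arm is $O(\sqrt{\log n/b})$, by Hoeffding's inequality. The expected lifetime regret is therefore $O(nb+T\sqrt{\log n/b})$.

## 5. Nonconvergence under negative externalities

**THEOREM 1.** *Let $n\ge9$ and let $\sigma$ be efficient. There is a constant $C_1$ such that, for every sufficiently large $T$, some game $(Q,W)$ has the following properties.*

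1. *For every $\theta$, the function $Q(\theta,\cdot)$ is affine and strictly decreasing, and*
$$|\partial_fQ|\le \frac{(\log T)^{C_1}}{\sqrt T}\sqrt{Q(1-Q)}.$$
2. *The MFSS is unique, and its profile is $\bar f$.*
3. *For all $\mu_0$ in a dense $G_\delta$ subset of $\mathcal M_W$, the profile $f_t$ does not converge, and*
$$\limsup_{t\to\infty}\|f_t-\bar f\|_\infty\ge(\log T)^{-C_1}.$$

In particular, nonconvergent trajectories start arbitrarily close to the MFSS. The proof uses the policy only through its symmetry and the constants in A1 and A2. It therefore also covers policies tuned to $T$, provided those constants are uniform.

An elementary estimate shows that the power of $T$ in part 1 is the right one.

**PROPOSITION 2.** *Suppose $Q$ takes values in $(0,1)$, is $C^1$ in $f$, and satisfies $|\partial_fQ|\le L\sqrt{Q(1-Q)}$ with $L\sqrt T<2$. Then $f_t$ converges, for every policy and every initial law.*

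*Proof.* Let $y_t$ be the difference between the trajectory and a steady one. Differentiate $p^0_a$ along the segment joining them. The score is a sum of $a$ martingale differences, and the one for time $u$ has variance at most $L^2\|y_u\|_\infty^2$. An indicator has standard deviation at most $1/2$. Hence (1) gives

$$\|y_t\|_\infty\le\beta^t+\frac L2\sum_{a<t}w_a\sqrt a\max_{t-a\le u<t}\|y_u\|_\infty .$$

Since $\sum_a w_a\sqrt a\le\sqrt T$, taking upper limits shows that $y_t\to0$. □

In Sections 6 and 7, $n\ge9$ and an efficient policy are fixed, and $T$ is large. The letter $C$ denotes constants that depend only on $n$ and the policy. Put $\ell=(\log T)^{C_0+1}$, and call a quantity *polylogarithmic* if its absolute value is at most $\ell^C$. By A1 and summation by parts, an arm with gap $\Delta$ satisfies

$$\sum_aw_a\,\mathbb P(I_a=k)\le\frac{\ell}{T\Delta^2}. \tag{2}$$

## 6. The linear response of a population

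Write $\partial_u$ for the derivative with respect to $q_u(1)$.

**LEMMA 1.** *Let $X\in[0,1]$ be determined by the first $a$ rounds and $I_a$, and let $\psi(q)=\mathbb E^qX$. All first partial derivatives of $\psi$ are bounded by 1, and all second partial derivatives by 2. As a function of $(q_u(1))_{u<a}\in[\frac14,\frac34]^a$, it satisfies $\|\nabla\psi\|_2^2\le6\psi$, and its Hessian has operator norm at most 6.*

*Proof.* The function $\psi$ is affine in each coordinate and takes values in $[0,1]$. This gives the first claim.

Let $R_u$ be the reward at age $u$, and put

$$\xi_u=\mathbb 1\{I_u=1\}\,\frac{R_u-q_u(1)}{q_u(1)(1-q_u(1))}.$$

These are martingale differences with $\mathbb E\xi_u^2\le6$. Differentiating the likelihood gives $\partial_u\psi=\mathbb E[X\xi_u]$, so Bessel's inequality bounds the gradient. The quadratic form of the Hessian at $\varphi$ is $\mathbb E[X(\sum\varphi_u\xi_u)^2]-\mathbb E[X\sum\varphi_u^2\xi_u^2]$. Both terms lie in $[0,6\|\varphi\|_2^2]$. □

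Take $\delta=x/\sqrt T$ with $x$ polylogarithmic. In the environment $q^\delta$, define

$$K_x(\tau)=\sum_{a\ge\tau}w_a\,\partial_{a-\tau}\mathbb P(I_a=1),\qquad G_x(s)=\frac1{\sqrt T}\sum_{\tau\ge1}K_x(\tau)e^{-s\tau/T}.$$

Thus $K_x(\tau)$ measures how the population's use of arm 1 responds to that arm's reward $\tau$ periods earlier, and $G_x$ is the corresponding transfer function.

By Lemma 1 and Minkowski's inequality,

$$\Big(\sum_\tau K_x(\tau)^2e^{\tau/T}\Big)^{1/2}\le\sqrt6\sum_aw_ae^{a/2T}\le C.$$

So $G_x$ is holomorphic on $\operatorname{Re}s>-\frac12$, has period $2\pi iT$, and is real on the real axis. The Cauchy–Schwarz inequality and Parseval's identity give

$$|G_x(s)|\le\frac{C}{\sqrt{1+2\operatorname{Re}s}},\qquad\int_{-\pi T}^{\pi T}|G_x(\rho+iv)|^2\,dv\le C\quad(\rho\ge0). \tag{3}$$

For real $s\geq 0$ we compare $G_x(s)$ with the mass of young agents on arm 1,

$$Y_s(x)=\sum_aw_ae^{-sa/T}\,\mathbb P(I_a=1).$$

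Note that $G_x(0)=-Y_0'(x)$.

**LEMMA 2.** *Let $\epsilon_T=T^{-\gamma/3}$. For polylogarithmic $x$ and $s\ge0$,*

$$\max\{0,-Y_s'(x)\}-\epsilon_T\ \le\ G_x(s)\ \le\ (1+s)G_x(0)+\epsilon_T .$$

*Proof.* Put $d_{a,u}=\partial_u\mathbb EN_1(a+1)$, and let $\varphi\in[0,1]^a$ with $a\le T^{5/4}$. Apply A2 to the perturbation $(a+1)^{-(1+\gamma)/2}\varphi$. By Lemma 1 the Taylor remainder is at most $3(a+1)^{1-\gamma}$. Therefore

$$\sum_{u<a}\varphi_ud_{a,u}\ge-C(a+1)^{(3-\gamma)/2}. \tag{4}$$

For bounded $a$ this is trivial.

Let $\lambda=\beta e^{-s/T}$. Summation by parts gives

$$G_x(s)=\frac{(1-\beta)(1-\lambda)}{\sqrt T}\sum_a\sum_{u<a}\lambda^ae^{su/T}d_{a,u}.$$

The weights satisfy $0\le\lambda^a\le\lambda^ae^{su/T}\le\beta^a$. Replacing them by $\lambda^a$ turns the right side into $-Y_s'(x)$. Replacing them by $\beta^a$ turns it into $\frac{1-\lambda}{1-\beta}G_x(0)$, and $1\le\frac{1-\lambda}{1-\beta}\le1+s$.

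By (4), increasing the weights within $[0,\beta^a]$ lowers the right side by at most $C(1+s)T^{-\gamma/2}$. Here ages above $T^{5/4}$ are negligible, because $|d_{a,u}|\le a$. This proves both lower bounds. The upper bound follows in the same way, using $G_x(0)\ge-CT^{-\gamma/2}$. □

The next lemma finds a slow and a fast population. Set $D=\ell^{200}$ and $S=D^2$.

**LEMMA 3.** *There are $x_H\in[0,\ell]$ and $x_G\in[D,\ell D]$ such that $H=G_{x_H}$ and $G=G_{x_G}$ satisfy*

$$H(1)\ge\ell^{-2},\qquad|H(S)|\le C/D,\qquad G(S)\ge\ell^{-2}\big(|G(1)|+D^{-3}\big).$$

*Proof.* At $x=0$ the live arms are equally likely, by symmetry. The dead arms carry mass $O(\ell/T)$, by (2). Hence $Y_1(0)\ge\frac14-o(1)$, while $Y_1(\ell)\le1/\ell$ by (2). The mean value theorem and Lemma 2 give $x_H$. The bound on $H(S)$ follows from (3).

Now take $x=D$ and $a\le T/(100D^2)$. By Lemma 1, $\mathbb P(I_a=1)$ differs from its value at $x=0$ by at most $\sqrt6/10<1/4$. Also $w_ae^{-Sa/T}\ge1/(2T)$. So $Y_S(D)\ge1/(800D^2)-O(\ell/T)$.

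By (2), $Y_S(\ell D)\le1/(\ell D^2)$ and $Y_0(D)\le\ell/D^2$. Lemma 2 gives $G_x(S)\ge-Y_S'(x)-\epsilon_T$ and $|G_x(1)|\le2G_x(0)+3\epsilon_T$. Integrating,

$$\int_D^{\ell D}G_x(S)\,dx\ge\frac1{1000D^2},\qquad\int_D^{\ell D}\big(|G_x(1)|+D^{-3}\big)\,dx\le\frac{4\ell}{D^2}.$$

At some $x$ the first integrand is therefore at least $(4000\ell)^{-1}\ge\ell^{-2}$ times the second. □

Between $s=1$ and $s=S$, the ratio $G/H$ thus grows almost like $s^{1/2}$. For a holomorphic function this requires an argument of nearly $\pi/4$ somewhere. A ring of $n$ arms tolerates only $2\pi/n$, which explains the condition $n\ge9$. Let $\omega=e^{2\pi i/n}$.

**LEMMA 4.** *There are $\alpha_G,\alpha_H\in[0,D^9]$ and $s_0$ with $\operatorname{Re}s_0>\frac12$ such that*

$$\alpha_G(1-\bar\omega)G(s_0)+\alpha_H(1-\omega)H(s_0)=-1. \tag{5}$$

*Proof.* Suppose not. Give $\Pi=\{\operatorname{Re}s>\frac12\}$ the hyperbolic metric $|ds|/(\operatorname{Re}s-\frac12)$. The segment $[1,S]$ has length less than $\log2S$. Let $U$ be the set of points at distance less than 4 from it.

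We use the following form of the Schwarz–Pick lemma [3]: if $v$ is holomorphic with positive real part on a disc or half-plane, then $\log|v|$ is 1-Lipschitz in the hyperbolic metric of that domain.

*Step 1: $G$ and $H$ are not small on $U$.* Put $\eta=D^{-8}$ and $\vartheta=\frac\pi2+\frac\pi n$. Since $\arg(1-\bar\omega)=\frac\pi2-\frac\pi n$, the function $G$ omits the ray $e^{i\vartheta}[\eta,\infty)$ on $\Pi$. Otherwise (5) would hold with $\alpha_H=0$. By conjugation $G$ also omits the conjugate ray. Likewise $H$ omits both rays.

So $v=\sqrt{1-e^{-i\vartheta}G/\eta}$ has positive real part on $\Pi$. If $|G|<\eta$ at some point of $U$, then $|v(S)|^2\le2e^8(2S)^2$. This gives $G(S)\le C\eta S^2=CD^{-4}$, contrary to Lemma 3. The same argument, with the point 1 in place of $S$, applies to $H$.

Thus $|G|,|H|\ge\eta$ on $U$. Since $U$ is connected, both arguments lie in $(-\vartheta,\vartheta)$ there, and both functions are positive on $[1,S]$.

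*Step 2: their arguments are close.* Put $\chi=0.23\pi$ and $\epsilon=\chi-2\pi/n>0$. Suppose $|\arg G-\arg H|$ reaches $\chi$ on $U$. By continuity and conjugation, $\arg G-\arg H=\chi$ at some point.

At that point the numbers $(1-\bar\omega)G$ and $(1-\omega)H$ have arguments in $(-\pi,\pi)$ that differ by $\pi+\epsilon$. They span a cone of angle $\pi-\epsilon$ containing $-1$. Hence (5) has a nonnegative solution with coefficients at most $(\eta|1-\omega|\sin\epsilon)^{-1}\le D^9$, a contradiction.

*Step 3: the ratio grows too slowly.* By Step 2, $(G/H)^{\pi/2\chi}$ has positive real part on $U$. The set $U$ contains the hyperbolic disc of radius 4 about each point of $[1,S]$. At its center, the metric of such a disc is $\coth2$ times that of $\Pi$. Since $0.46\coth2<0.48$,

$$\frac{G(S)/H(S)}{G(1)/H(1)}\le(2S)^{0.48}\le2D^{0.96}.$$

By Lemma 3 the left side is at least $D/(C\ell^4)$. As $D^{0.04}=\ell^8$, this is impossible for large $T$. □

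For $0\le m<n$ define

$$F_m(s)=\alpha_G(1-\bar\omega^m)G(s)+\alpha_H(1-\omega^m)H(s).$$

To bound the size of the oscillation from below, we need a vertical line on which no $1+F_m$ is small. Appendix A.2 obtains one by adjusting the gain.

**LEMMA 5.** *After multiplying $\alpha_G$ and $\alpha_H$ by a common factor in $(0,1]$, the following hold.*

1. *$1+F_1$ has a zero $s_*$ with $\operatorname{Re}s_*>\frac14$.*
2. *There are $\rho\in[\frac1{16},\frac18]$ and $\kappa\ge\ell^{-C}$ such that $|1+F_m(s)|\ge\kappa$ for all $m$ whenever $\operatorname{Re}s=\rho$.*

## 7. From linear instability to nonconvergence

**The game.** Take the coefficients from Lemma 5. We use four base reward functions: the constants $0$ and $\frac12$, and

$$Q_G(f)=\frac12-\frac{x_G+3n\alpha_G(f-\frac1n)}{\sqrt T},\qquad Q_H(f)=\frac12-\frac{x_H+3n\alpha_H(f-\frac1n)}{\sqrt T}.$$

For each arm $k$ there are three classes of agents, each of mass $1/(3n)$.

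- A *fast* agent has base reward $Q_G$ on arm $k$ and $\frac12$ on arm $k+1$.
- A *slow* agent has base reward $Q_H$ on arm $k$ and $\frac12$ on arm $k-1$.
- An *inert* agent has base reward $\frac12$ on arm $k$.

All other base rewards are 0. To make every reward strictly decreasing, each agent also has a parameter $\zeta$, uniform on $(0,T^{-10}]$, and $\zeta(2-f)$ is added to all its rewards. Splitting $[0,1]$ into four intervals lets $\theta(k)$ encode both the base function and $\zeta$.

This defines $(Q,W)$, and part 1 of Theorem 1 holds. Let $L$ be the largest slope, so that $L\sqrt T$ is polylogarithmic.

**The linearized system.** Let $\mathcal X$ be the Hilbert space of real sequences $(y_t)_{t\ge0}$ with $y_t\in\mathbb R^n$, $\sum_ky_t(k)=0$, and

$$\|y\|^2=\sum_te^{-2\rho t/T}|y_t|^2<\infty.$$

Let $\mathcal X_{t_1}$ be the subspace of sequences that vanish before time $t_1$. Define

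$$(Ay)_t=-\frac1{\sqrt T}\sum_{\tau=1}^{t}\sum_ky_{t-\tau}(k)\Big[\alpha_GK_{x_G}(\tau)(e_k-e_{k+1})+\alpha_HK_{x_H}(\tau)(e_k-e_{k-1})\Big].$$

Under the transform $\hat y_m(s)=\sum_{t,k}e^{-st/T}\bar\omega^{mk}y_t(k)$, the operator $1-A$ is multiplication by $1+F_m(s)$. Parseval's identity and Lemma 5 give

$$\|(1-A)y\|\ge\kappa\|y\|. \tag{6}$$

The functional $y\mapsto\hat y_1(s_*)$ is bounded, because $\operatorname{Re}s_*>\rho$. It is nonzero on $\mathcal X_{t_1}$ and vanishes on $(1-A)\mathcal X_{t_1}$. So for every $t_1$,

$$\text{some unit vector }g^*\in\mathcal X_{t_1}\text{ is orthogonal to }(1-A)\mathcal X_{t_1}. \tag{7}$$

**LEMMA 6.** *There is $r\ge\ell^{-C}$ such that for each $t_0$ there is $t_1$ with the following property. Suppose the trajectories $f,f'$ from $\mu,\mu'\in\mathcal M_W$ stay within $r$ of $\bar f$ from time $t_0$ on. Then $y=f-f'$ satisfies*

$$y=Jy+g,\qquad g_t=\beta^t\int p_t^z(\theta;f_0,\dots,f_{t-1})\,d(\mu-\mu').$$

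*Here $(Jy)_t=\sum_{u<t}J_{t,u}y_u$ with $|J_{t,u}|\le C\beta^{t-u}$, and $J-A$ has norm at most $\kappa/2$ on $\mathcal X_{t_1}$.*

*Proof.* Let $J$ be the Jacobian of the right side of (1), with initial law $\mu'$, averaged over the segment from $f'$ to $f$. Only a mass $\beta^{t-u}$ of the agents alive at time $t$ was alive at time $u$. So Lemma 1 gives the bound on the entries.

Agents born by time $t_0$ contribute at most $C\beta^{t-t_0}$ to each entry in row $t$ of $J$. The corresponding ages contribute no more to $A$. On $\mathcal X_{t_1}$ these contributions have Hilbert–Schmidt norm tending to zero as $t_1\to\infty$.

For the remaining agents we use a consequence of the Cauchy–Schwarz inequality. Suppose age $a$ contributes to each row $w_a$ times a vector that is supported on lags $1,\dots,a$ and has Euclidean norm at most $b_a$. Then the operator has norm at most $C\sum_aw_a\sqrt a\,b_a$. We pass from $J$ to $A$ in three steps, each controlled by Lemma 1.

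1. Set $\zeta=0$. Here $b_a=Ca^{3/2}T^{-10}$, and the error is $O(T^{-8})$. Inert agents now contribute nothing.
2. Evaluate the derivatives at $\bar f$. The sensitive reward moves by at most $Lr$ in each period. So $b_a=CL^2r\sqrt a$, and the error is at most $CL^2Tr$.
3. Assign the response of the dead arms to the live arm with constant reward. Here $b_a=CL\,\mathbb P(I_a\text{ is dead})^{1/2}$. By (2) and the Cauchy–Schwarz inequality, the error is at most $CL\sqrt\ell$.

What remains is the contribution of these ages to $A$. The first and third errors are polynomially small in $T$. Choose $r$ so that the second equals $\kappa/4$, and then choose $t_1$ large. □

We also need enough ways to perturb the initial state. Let $c_a$ be the probability of not pulling arm 1 at age $a$ in the environment $(\frac12,0,\dots,0)$. The next lemma is proved in Appendix A.3.

**LEMMA 7.** *The sequences $g^{k,b}_t=\beta^t(c_{b+1+t}-c_{b+t})(e_k-\bar f)$, for all arms $k$ and integers $b\ge0$, span a dense subspace of $\mathcal X$.*

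*Proof of Theorem 1.* We begin with uniqueness. By cyclic symmetry, $\Phi(\bar f)=\bar f$. The estimates in steps 1 and 3 above show that column $k$ of the Jacobian of $\Phi$, at any $f$, is

$$-\alpha_GG_x(0)(e_k-e_{k+1})-\alpha_HG_{x'}(0)(e_k-e_{k-1})+o(1),$$

where $x,x'$ are polylogarithmic and depend on $f(k)$. By Lemma 2 the Jacobian is therefore $B+o(1)$, where $B$ has nonnegative off-diagonal entries and zero column sums. Averaging along a segment preserves this form.

Such a matrix satisfies $\|(1-B)y\|_1\ge\|y\|_1$. If $y$ is the difference of two fixed points, then $\|y\|_1\le o(1)\|y\|_1$, so $y=0$. This proves part 2.

For part 3, let $Z_{t_0}\subset\mathcal M_W$ consist of the initial laws with $\|f_t-\bar f\|_\infty\le r$ for all $t\ge t_0$. Each $f_t$ is continuous in $\mu_0$, so $Z_{t_0}$ is closed. By Baire's theorem it suffices to show that $Z_{t_0}$ has empty interior. Indeed, outside $\bigcup Z_{t_0}$ the upper limit is at least $r$, and part 2 then excludes convergence.

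Suppose $\bar\mu$ is an interior point. Take $t_1$ from Lemma 6 and $g^*$ from (7), and let $\eta>0$. By Lemma 7, some finite combination of the $g^{k,b}$ lies within $\eta/2$ of $g^*$.

Consider an inert agent of arm $k$, with $\zeta=0$, whose initial state has the law reached after $b$ rounds. Its choice at time $t$ has law $e_k-\frac n{n-1}c_{b+t}(e_k-\bar f)$. So our combination is a multiple of the difference between the contributions to (1) of two mixtures of such states. For $\zeta\le\zeta_0$ this law changes by at most $Ct\zeta_0$, whatever the trajectory.

Choose $\nu,\nu'\in\mathcal M_W$ that give these two mixtures to the inert agents with $\zeta\le\zeta_0$, and agree elsewhere. For small $\epsilon>0$, both $(1-\epsilon)\bar\mu+\epsilon\nu$ and $(1-\epsilon)\bar\mu+\epsilon\nu'$ lie in $Z_{t_0}$. Apply Lemma 6 to them, and multiply $y$ and $g$ by a common constant. If $\zeta_0$ is small enough, we obtain $y\in\mathcal X$ with

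$$y=Jy+g,\qquad\|g-g^*\|\le\eta.$$

Split $y=y^-+y^+$ into its parts before and from time $t_1$. Since $g^*$ vanishes before $t_1$, the finite recursion for $y^-$ gives $\|y^-\|=O(\eta)$. The implied constants here depend on $T$ and $t_1$, but not on $\eta$. Hence

$$(1-A)y^+-g^*=(J-A)y^++O(\eta).$$

By (6), (7) and Lemma 6,

$$\sqrt{1+\kappa^2\|y^+\|^2}\le\tfrac12\kappa\|y^+\|+O(\eta).$$

But $\sqrt{1+v^2}-v/2\ge\sqrt3/2$ for all real $v$. Taking $\eta$ small gives a contradiction. □

## 8. Convergence under explore-then-commit

Under $\sigma_b$, all types learn on one schedule and remember their decision for life. This removes the difference in speeds used above.

**THEOREM 2.** *Let $W$ be arbitrary, and let $Q(\theta,\cdot)$ be nonincreasing and $L$-Lipschitz for every $\theta$. Suppose agents use $\sigma_b$ and*

$$2nb\,(1+2L\sqrt b)\le T.$$

*Then the MFSS is unique. From every initial law, $f_t$ converges to its profile with error $O(\beta^t)$.*

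Unlike the condition of [14], this one holds for any given $L$ and $b$ once lifetimes are long. For fixed $n$ and $L$ it permits $b$ of order $T^{2/3}$, and hence regret $O(T^{2/3})$.

*Proof.* Put $d=nb$. Let $\Psi(f_{t-d+1},\dots,f_t)$ be the law of the arm to which an agent commits after exploring against these profiles. Exploring agents born after time 0 are spread uniformly over the arms. From time $d$ on, each initial agent keeps one arm. So for $t\ge d$,

$$f_{t+1}=\beta f_t+(1-\beta)\big[(1-\beta^d)\bar f+\beta^d\,\Psi(f_{t-d+1},\dots,f_t)\big].$$

An extra win on arm $k$ raises the probability of committing to $k$ by at most $1/\sqrt b$, and weakly lowers that of every other arm. Each exploration round uses arm $k$ with probability $1/n$. The difference $y$ of two trajectories therefore satisfies

$$y_{t+1}=\beta y_t+\sum_{j=0}^{d-1}B_{t,j}\,y_{t-j}\qquad(t\ge d). \tag{8}$$

Each $B_{t,j}$ has nonnegative off-diagonal entries and zero column sums, and $\sum_j|B_{t,j}(k,k)|\le L\sqrt b/T$. Set $B_{t,j}=0$ for $t<d$.

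Let $v$ vanish before some time, equal some $e_i$ at that time, and follow (8) afterwards. We claim that $v_{t+1}\ge(1-\frac1{2d})v_t\ge0$ coordinatewise. If this holds at all earlier steps, then $v_{t-j}\le2v_t$ for $j<d$. Hence

$$v_{t+1}\ge\Big(1-\frac{1+2L\sqrt b}{T}\Big)v_t\ge\Big(1-\frac1{2d}\Big)v_t,$$

which proves the claim by induction.

Summing coordinates in (8) now gives $\|v_{t+1}\|_1=\beta\|v_t\|_1$ from the starting time on. The sequence $y$ is a finite linear combination of such solutions, started at times $0,\dots,d$. Thus $y_t=O(\beta^t)$. Taking one trajectory to be steady proves both assertions. □

## 9. Conclusion

Negative externalities do not ensure that a population of standard bandit learners makes its environment stationary, even when the steady state is unique and congestion is very weak. Adapting the amount of exploration to the gap, which is what yields logarithmic regret, also makes different types react at different speeds. A policy that gives up this adaptation converges in every such game.

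The counterexample has limits. It depends on the policy and on $T$, uses at least nine arms, and gives agents different sensitivities to congestion. It therefore does not cover the two-arm simulations of [14]. Its rewards vary only slightly, so it shows a failure of convergence and not a large loss of payoff. We have also not identified the attractor. Finally, it remains open whether convergence in all games with negative externalities is compatible with regret of order $\sqrt T$.

## Appendix A: Proofs

### A.1. Proposition 1

Both policies are symmetric.

*Condition A1.* For Thompson sampling, the bound $\mathbb EN_k(a)\le C\log a/\Delta^2$ is established in the proof of Theorem 2 of [2]. Instances with tied best arms follow by continuity.

Suppose UCB pulls arm $k$ at age $t<a$ with $N_k(t)>4c\log a/\Delta^2$. Then either arm $k$ is overestimated, or a best arm is underestimated, by at least its bonus. By Hoeffding's inequality and a union bound over the count, each event has probability at most $t^{1-2c}\le1/t$. Summing over $t$ gives A1.

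*Regular states.* To prove A2, fix a large $a$ and put $a_0=\lceil a^{1/6}\rceil$, $m=a^{1/20}$ and $R=a^{1/100}$. Call a probability *small* if it is at most a fixed negative power of $a$. Setting $\varphi_u=0$ for $u<a_0$ changes the law of the history by a small amount, so we do this.

Call a state *regular* if:

- each live arm has at least $m$ pulls;
- each dead arm has at least $(\log a)/20$ pulls, and the dead arms together have at most $R$;
- arm 2 has empirical mean at least $2/5$.

We claim that, except with small probability, the state is regular at all ages in $[a_0,a]$. First consider the environment $q^\delta$.

For a live arm $k$, change its mean to $\frac12+\frac1m$. On the event $\{N_k(a_0)<m\}$ the likelihood ratio is bounded. In the new environment this event has probability at most $Cm^2(\log a)/a_0$, by A1 and Markov's inequality.

For a dead arm $k$, change its mean to $\frac34$. On $\{N_k(a_0)<(\log a)/20\}$ the likelihood ratio is at most $4^{(\log a)/20}\le a^{0.07}$. The new probability is at most $C(\log a)/a_0$.

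The upper bound $R$ follows from A1 and Markov's inequality. The bound on the empirical mean follows from Hoeffding's inequality, summed over counts of at least $m$.

The likelihood ratio of $q^\delta+\varphi e_1$ to $q^\delta$ has second moment at most $\prod_{u<a}(1+6\varphi_u^2)\le e^6$. So the claim holds in the perturbed environment too.

*Coupling.* Run a baseline agent and an improved agent, identically up to age $a_0$. Use the same uniform variable for the $j$th pull of a given arm by either agent. At equal live counts $(m_1,m_2)$, the improved agent then has at least as many wins on arm 1, and the same number on arm 2.

It suffices to arrange the following, on the event that both agents are regular throughout $[a_0,a]$:

(∗) From equal live counts, the next live pull is never arm 1 for the baseline agent and arm 2 for the improved agent.

Given (∗), induction shows that the improved agent uses arm 1 at least as often in its first $j$ live pulls, for each $j$ that both reach. Each agent makes at least $a-R$ live pulls. So the improved agent's $N_1(a)$ is at least the baseline's minus $R$, and A2 follows.

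*UCB.* Use common tie-breaking. If the wins on arm 1 agree, the histories are identical and (∗) holds. Otherwise the improved agent's empirical mean on arm 1 is higher by at least $1/m_1$.

The two decisions occur at ages $t,t'\in[m_1+m_2,\,m_1+m_2+R]$. Subtracting the two index comparisons, a violation of (∗) requires

$$\frac1{m_1}\le\frac{|\sqrt{c\log t}-\sqrt{c\log t'}|}{\sqrt m}\le\frac{\sqrt c\,R}{m_1\sqrt m}.$$

This is false for large $a$.

*Thompson sampling.* At a regular state, let $b_i$ be the probability that live arm $i$ has the larger live sample. Let $h_i\le b_i$ be the probability that this happens and a dead arm is nevertheless chosen. Put $h=h_1+h_2$.

Some dead sample exceeds $\frac14$ with probability at most $n(3/4)^{(\log a)/20}\le\eta:=na^{-0.014}$. The sample of arm 2 is below $\frac14$ with probability at most $\eta':=e^{-m/C}$, by the Beta–binomial identity and Hoeffding's inequality. By independence, $h_i\le\eta b_i+\eta'$.

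Modify the policy at regular states, from age $a_0$ on. Keep the probabilities of the dead arms, and choose live arm $i$ with probability $(1-h)b_i$ instead of $b_i-h_i$. The relative entropy of the original choice with respect to the modified one is at most

$$\sum_{i=1}^2\frac{(h_i-hb_i)^2}{(1-h)b_i}\le2\sum_{i=1}^2\frac{h_i^2}{b_i}\le2\eta h+4\eta'.$$

At most $R+1$ dead pulls are made from regular states. By the chain rule, the relative entropy of the whole history is at most $2\eta(R+1)+4a\eta'=O(a^{-0.004})$, in either environment. By Pinsker's inequality we may work with the modified policy.

For that policy, use a common uniform variable for the $j$th live choice of the two agents. At fixed counts, $b_1$ increases with the wins on arm 1. This gives (∗). □

### A.2. Lemma 5

Start with the coefficients from Lemma 4, and put $M=D^{10}$. By (3) and Cauchy's estimates, $F_m$, $F_m'$ and $F_m''$ are bounded by $M$ on $\operatorname{Re}s\ge0$. Also $|F_m(s)|\le M/\sqrt{\operatorname{Re}s}$, and the integral of $|F_m|^2$ over a vertical period is at most $M^2$.

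*Step 1: the image of $\{\operatorname{Re}s>\frac14\}$ under $F_1$ contains an interval $V\subset[-M,-1]$ of length $\epsilon\ge\ell^{-C}$.*

We use Landau's theorem, a consequence of Schottky's theorem [12]: if $v$ is holomorphic on the unit disc, omits 0 and 1, and has $|v(0)|\le2$, then $|v'(0)|$ is bounded by an absolute constant.

Suppose the image contains no subinterval of $(-\infty,-1]$ of length $\epsilon$. Given $s$, put $d(s)=|F_1(s)+1|+\epsilon$. Choose omitted values $y\in[-1-d,-1]$ and $y'\in[-1-3d,-1-2d]$. Landau's theorem, applied to $(F_1-y)/(y'-y)$ on the disc about $s$ of radius $\operatorname{Re}s-\frac14$, gives

$$|F_1'(s)|\le \frac{C\,d(s)}{\operatorname{Re}s-\frac14}.$$

Move horizontally from $s_0$, where $d=\epsilon$, to real part $4M^2$, where $d\ge\frac12$. Gronwall's inequality gives $\frac12\le\epsilon(16M^2)^C$. This fails for $\epsilon=(16M^2)^{-C}/4$, which proves Step 1.

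*Step 2: choice of the line.* Fix $h\le1/(4M)$. Call $(\rho,y)\in[\frac1{16},\frac18]\times V$ *bad* if $|F_m(s)-y|<Mh^2$ for some $m$ and some $s$ with real part $\rho$.

Cover one period of the strip $\frac1{16}\le\operatorname{Re}s\le\frac18$ by a grid of squares of side $h$. If a square contains such an $s$, then $|F_m|\ge\frac12$ throughout it. By the integral bound there are at most $CM^2/h^2$ such squares.

On one of them, $F_m$ is within $Mh^2$ of an affine function whose slope has some modulus $b$. Put $e=2Mh^2$. The bad values of $y$ arising from this square lie in an interval of length $2(bh+e)$. For each such $y$, the bad values of $\rho$ lie in an interval of length $\min(h,2e/b)$. The square thus contributes area at most $6eh=12Mh^3$.

The bad set therefore has area at most $CM^3h$. This is less than $\epsilon/16$ for a suitable $h\ge\ell^{-C}$. Choose a pair $(\rho,y)$ that is not bad, and divide both coefficients by $|y|$. Then $1+F_m$ becomes $(F_m-y)/|y|$. For $m=1$ this has a zero with real part above $\frac14$, by Step 1. For every $m$ its modulus on $\operatorname{Re}s=\rho$ is at least $\kappa=h^2$. □

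### A.3. Lemma 7

By A1, the Cesàro means of $(c_a)$ tend to zero.

Also $\sum_ac_a=\infty$. Otherwise, for some $j$, arm 2 would be pulled at most $j$ times in total with probability at least $\frac12$. After changing its mean from 0 to $\frac34$, the same event would have probability at least $4^{-j}/2$. That contradicts A1.

Let $\psi\in\mathcal X$ be orthogonal to every $g^{k,b}$. Fix $k$, and put $v_t=e^{-2\rho t/T}\beta^t\psi_t(k)=O(\beta^t)$. Orthogonality says that $\sum_tv_tc_{b+t}$ does not depend on $b$. Averaging over $b$ shows that it is zero. Thus $v(\mathsf S)c=0$, where $\mathsf S$ is the shift on bounded sequences and $v(z)=\sum_tv_tz^t$ is holomorphic for $|z|<1/\beta$.

Suppose $v\ne0$. Write $v=P\tilde v$, where $P$ is a polynomial with all zeros in the closed unit disc and $\tilde v$ has no zeros there. Then $1/\tilde v$ has absolutely summable Taylor coefficients, so $P(\mathsf S)c=0$. Hence $c_a$ is eventually a finite sum of polynomials in $a$ times powers $z_j^a$, with $|z_j|\le1$.

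Since $c$ is bounded, the polynomials attached to roots with $|z_j|=1$ are constants. Each such constant is the Cesàro limit of $c_az_j^{-a}$. This limit is zero, because $c\ge0$ has Cesàro limit zero. So $c_a$ decays geometrically, contradicting $\sum_ac_a=\infty$.

Therefore $v=0$ for every $k$, and $\psi=0$. □
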